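# Structural Functional Observability: A Short Proof of the Independent Walk Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract**—Zhang, Fernando and Darouach proved a graph-theoretic criterion for linear systems whose free entries are independent parameters. Such a system is structurally functionally observable (SFO) if and only if every maximum independent walk family reaches every functional state. Their proof relies on Poljak's theorem on the generic rank of the observability matrix. This paper gives a short proof of the full criterion that assumes no result from structured system theory or combinatorial optimization. The equations of an unobservable trajectory are differentiated with respect to one free entry at a time. A dimension count then shows that the supports of these trajectories determine a minimum cut of the dynamic graph. The criterion and Poljak's linking formula both follow from this cut.

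## I. INTRODUCTION

In a large network, one often needs to recover only a few linear combinations of the states from the measurements. Functional observability [2] describes when this is possible. For numerical systems, it can be tested through the observability matrix [3], [4], or one generalized eigenspace at a time [1], [5].

When only the zero pattern of the system is known, one turns to the structural approach of Lin [6]. Montanari et al. [7] introduced *structural functional observability (SFO)* for this purpose. Zhang, Fernando and Darouach [1] reformulated SFO as a generic property and characterized it for all patterns [1, Theorem 2]: each state that enters the functional must be the initial vertex of a walk in *every* maximum independent walk family. That theorem is the subject of this paper.

The difficulty is cancellation. A free entry occurs many times in the observability matrix, so independent walks need not give a nonzero minor [10]. In [1], this is handled by citing Poljak's theorem [8], which equates the generic rank with the maximum size of a linking and complements Hosoe's formula [9] in terms of stems and cycles. The proof in [1] establishes two equivalent rank tests, reduces the problem to a single functional state, and compares three dynamic graphs. It applies Poljak's theorem to two of them and a bound of Murota and Poljak [10] to the third. Related rank formulas are known for matrix powers [11] and block Toeplitz matrices [12]. Reißig's short proof of the latter uses the König–Egerváry theorem and a parametric assignment problem.

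The proof given here simplifies that of [1] in two respects.

First, it settles cancellation directly, by differentiation and a dimension count (Proposition 2). It uses no cactus configuration, no linear programming duality, and none of the theorems of Hall, König and Menger. Beyond linear algebra, it needs only the fact that algebraic functions can be differentiated.

Second, it works in a single dynamic graph, where one explicit cut treats all functional states together. Poljak's linking formula becomes part of the conclusion (Theorem 1).

Several ingredients are not new. The study of matchings through matrices of indeterminates goes back to Edmonds [13], and differentiating a kernel equation is a standard device. The statements of Lemmas 1 and 2 are classical, and we prove them to keep the argument complete. The step that appears to be new is the combination of differentiation with a time shift to obtain the cut.

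Section II collects the preliminaries. Section III expresses SFO through the unobservable subspace. Section IV proves the criterion, and Section V concludes.

## II. PRELIMINARIES

### A. Notations

We write $[M_1;M_2]$ for $M_1$ stacked above $M_2$. The support of a vector is the set of indices of its nonzero entries, and $e_b$ is the unit vector with index $b$. For an $n\times n$ matrix $A$ and a $p\times n$ matrix $C$, put
$$O_k=[C;CA;\dots;CA^{k-1}],\qquad O(A,C)=O_n .$$
By the Cayley–Hamilton theorem, $\ker O(A,C)$ consists of the vectors $v$ with $CA^qv=0$ for all $q\ge0$. It is therefore $A$-invariant and annihilated by $C$.

### B. Graph theory

For a vertex set $S$ of a digraph, $\Gamma(S)$ denotes the set of heads of edges whose tails lie in $S$. It may intersect $S$. A path may repeat vertices, and its length is its number of edges.

### C. Structured system theory

A structured matrix has entries in $\{0,*\}$. A realization assigns real values independently to the free entries $*$. Throughout, $\bar A$, $\bar C$ and $\bar F$ are structured matrices of sizes $n\times n$, $p\times n$ and $r\times n$.

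Let $X=\{x_1,\dots,x_n\}$ and $Y=\{y_1,\dots,y_p\}$ be the state and output vertices. Index the columns of $[\bar A;\bar C]$ by $X$ and its rows by $X\cup Y$. The *system digraph* $\mathcal G(\bar A,\bar C)$ on $X\cup Y$ has an edge $(a,b)$ whenever the $(b,a)$ entry of $[\bar A;\bar C]$ is free. A state is *output-reachable* if some path leads from it to $Y$. The *functional state set* $X_F\subseteq X$ indexes the nonzero columns of $\bar F$.

Let $\mathbb K$ be the field of real rational functions in the free entries of $(\bar A,\bar C)$. The *generic pair* is the pair $(A,C)$ over $\mathbb K$ whose free entries are these indeterminates. For this pair, write
$$M=[A;C]=(m_{ba}),\qquad \mathcal N=\ker O(A,C)\subseteq\mathbb K^n,\qquad \rho=n-\dim\mathcal N .$$

The generic rank (grank) of a polynomial matrix is its rank over the field of rational functions. Thus $\rho=\operatorname{grank}O(\bar A,\bar C)$. The numerical rank equals the generic rank outside a proper algebraic variety, namely the zero set of a largest nonzero minor.

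For an edge $(a,b)$, the derivative $\partial=\partial/\partial m_{ba}$, applied entrywise, satisfies
$$\partial(Mv)=M\,\partial v+v_ae_b . \tag{1}$$
Every derivation of a field of characteristic zero extends to its algebraic closure [15, Ch. VIII, §5]. Hence (1) also holds for vectors over the algebraic closure $\overline{\mathbb K}$.

## III. FUNCTIONAL OBSERVABILITY AND SFO

Consider the real system
$$\dot x=Ax+Bu,\qquad y=Cx,\qquad z=Fx .$$

**Definition 1 (Functional observability; see [1]).** The triple $(A,C,F)$ is functionally observable if, for every initial state and input, the values of $u$ and $y$ on some finite interval $[0,T]$ determine $Fx(0)$.

Under a common input, two initial states give the same output on $[0,T]$, $T>0$, exactly when their difference $v$ satisfies $Ce^{At}v\equiv0$. This means $v\in\ker O(A,C)$. Functional observability is thus equivalent to $\ker O(A,C)\subseteq\ker F$, which is the known test [3], [4]
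$$\operatorname{rank}[O(A,C);F]=\operatorname{rank}O(A,C). \tag{2}$$

**Definition 2 (SFO, [1]).** The triple $(\bar A,\bar C,\bar F)$ is SFO if all its realizations outside some proper variety of the parameter space are functionally observable.

**Proposition 1.** *The triple $(\bar A,\bar C,\bar F)$ is SFO if and only if $v_a=0$ for all $v\in\mathcal N$ and all $a\in X_F$.*

*Proof:* Both ranks in (2) take their generic values outside a proper variety, and a finite union of proper varieties is proper. So SFO holds if and only if the two generic ranks agree. Equivalently, the generic matrix $F$ annihilates the kernel of $O(A,C)$ over the field obtained by adjoining the free entries of $F$ to $\mathbb K$. This kernel is spanned by $\mathcal N$.

For $v\in\mathcal N$, each entry of $Fv$ is a linear form in the indeterminates of one row of $F$. Its coefficients are the corresponding entries $v_a\in\mathbb K$. Hence $Fv=0$ if and only if $v_a=0$ for every $a\in X_F$. $\square$

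## IV. THE CRITERION FOR SFO

In this section, $(A,C)$ is the generic pair. We construct $\rho$ disjoint paths, and then a set of at most $\rho$ vertices that meets all paths. The criterion follows by comparing the two.

### A. Linkings from independent columns

**Definition 3 (Independent walks; see [1]).** A *walk* is a path $(a_0,\dots,a_k)$ in $\mathcal G(\bar A,\bar C)$ with $a_0\in X$, $a_k\in Y$ and $k\le n$. A family of walks is *independent* if no two of them have the same vertex in the same position. It is *maximum* if no independent family has more walks, and this largest size is denoted by $d_o$. A family *reaches* the initial vertices of its walks.

The *dynamic graph* $\mathcal D$ has vertices $a^q$ for $a\in X$, $q\ge0$, and output vertices $b^q$ for $b\in Y$, $q\ge1$. For each edge $(a,b)$ of $\mathcal G(\bar A,\bar C)$ and each $q\ge0$, it has the edge $(a^q,b^{q+1})$. Put $\bar X_0=\{a^0:a\in X\}$.

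A *linking* is a family of vertex-disjoint paths in $\mathcal D$, each of length at most $n$, from $\bar X_0$ to output vertices. The map
$$(a_0,\dots,a_k)\mapsto(a_0^0,\dots,a_k^k)$$
identifies independent walk families with linkings. A family reaches $a$ exactly when its linking covers $a^0$. The dynamic graph in [1] is a finite part of $\mathcal D$ with the same linkings.

The first lemma is the easy direction of the classical relation between minors and disjoint paths [10], [14].

**Lemma 1.** *If the columns of $O(A,C)$ indexed by $J\subseteq X$ are linearly independent, then some independent walk family reaches exactly $J$.*

*Proof:* We prove this for $O_k$, with walks of length at most $k$, by induction on $k\le n$. The matrix $O_0$ has no rows, so $J=\emptyset$ when $k=0$. For $k\ge1$,
$$O_k=\begin{bmatrix}0&I_p\\ O_{k-1}&0\end{bmatrix}M .$$
Apply the Cauchy–Binet formula to a nonzero minor of $O_k$ with column set $J$. It gives a set $J'\subseteq X\cup Y$ of size $|J|$ such that $\det M_{J',J}\ne0$ and the columns $J'$ of the left factor are independent.

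A nonzero term of this determinant matches $J$ bijectively to $J'$ along edges. The columns $J'\cap X$ of $O_{k-1}$ are independent, so by induction there are independent walks of length at most $k-1$ starting at the vertices of $J'\cap X$. Append them to the matching edges that end in $X$. Together with the matching edges that end in $Y$, they form the required family. $\square$

### B. A cut from unobservable trajectories

An edge entering a state that is not output-reachable lies on no path to $Y$. The entries of $CA^q$ are sums of weights of paths to $Y$. Deleting all such edges therefore changes neither $O(A,C)$, nor the walks, nor the set of output-reachable states. By (2), it does not affect SFO either. From now on we assume, without loss of generality, that
$$\text{every state with an incoming edge is output-reachable.} \tag{3}$$

The next lemma is a form of the familiar fact that output-reachability generically excludes nonzero unobservable modes (cf. [6], [9]).

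**Lemma 2.** *Under (3), $A^nv=0$ for every $v\in\mathcal N$.*

*Proof:* Otherwise, the restriction of $A$ to $\mathcal N$ has an eigenvalue $\lambda\neq0$ in $\overline{\mathbb K}$. So some nonzero $v\in\overline{\mathbb K}^{\,n}$ satisfies $[\lambda v;0]=Mv$. Let $S\subseteq X$ be its support, and scale $v$ so that $v_s=1$ for some $s\in S$. Since $v=\lambda^{-1}Av$, we have $S\subseteq\Gamma(S)$ in $\mathcal G(\bar A,\bar C)$.

Given $b\in\Gamma(S)$, choose an edge $(a,b)$ with $a\in S$, and differentiate with respect to $m_{ba}$. By (1),
$$[\lambda\,\partial v+(\partial\lambda)v;\,0]-M\,\partial v=v_ae_b .$$
Here $v_a\ne0$, and $\partial v$ is supported in $S\setminus\{s\}$. Now consider the linear map
$$(w,\mu)\mapsto[\lambda w+\mu v;\,0]-Mw,$$
where $\mu\in\overline{\mathbb K}$ and $w\in\overline{\mathbb K}^{\,n}$ is supported in $S\setminus\{s\}$. Its domain has dimension $|S|$, and its image contains $e_b$ for every $b\in\Gamma(S)$. Hence $|\Gamma(S)|\le|S|$, and so $\Gamma(S)=S$.

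Thus every vertex of the nonempty set $S$ has an incoming edge, while no path leaves $S$. This contradicts (3). $\square$

For a sequence $\xi=(\xi(0),\xi(1),\dots)$ in $\mathbb K^n$, attach the entry $\xi_a(q)$ to the vertex $a^q$ of $\mathcal D$. An *unobservable trajectory* is a sequence $\xi(q)=A^qv$ with $v\in\mathcal N$. Let $R$ be the union of the supports of these trajectories:
$$R=\{a^q:\ a\in X,\ q\ge 0,\ (A^qv)_a\ne0\text{ for some }v\in\mathcal N\}.$$
By Lemma 2, $R$ is finite. The following count, with $\Gamma$ taken in $\mathcal D$, is the central step.

**Proposition 2.** *Under (3), $|\Gamma(R)|\le|R|-\dim\mathcal N$.*

*Proof:* On the $|R|$-dimensional space of sequences supported in $R$, define a $\mathbb K$-linear map $\Delta$ by
$$(\Delta\xi)(q+1)=[\xi(q+1);0]-M\xi(q),\qquad q\ge0 .$$
Attach the $b$th entry of $(\Delta\xi)(q+1)$ to the vertex $b^{q+1}$. The unobservable trajectories form a subspace of $\ker\Delta$ of dimension $\dim\mathcal N$, so
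$$\operatorname{rank}\Delta\le|R|-\dim\mathcal N .$$
It remains to find $|\Gamma(R)|$ independent vectors in the image of $\Delta$.

Let $b^{k+1}\in\Gamma(R)$. Choose an edge $(a,b)$ and a vector $v\in\mathcal N$ with $(A^kv)_a\ne0$. By Lemma 2, there is a last time $\ell\ge k$ at which $(A^\ell v)_a\ne0$. The unobservable trajectory $\xi$ starting from $A^{\ell-k}v\in\mathcal N$ then satisfies
$$\xi_a(k)\ne0,\qquad \xi_a(q)=0\quad\text{for all }q>k. \tag{4}$$

Differentiate $\Delta\xi=0$ with respect to $m_{ba}$. Zero entries have zero derivative, so $\partial\xi$ is again supported in $R$. By (1),
$$(\Delta\,\partial\xi)(q+1)=\xi_a(q)\,e_b,\qquad q\ge0 .$$
By (4), the vector $\Delta\,\partial\xi$ is supported in $\{b^1,\dots,b^{k+1}\}$ and is nonzero at $b^{k+1}$.

Take one such vector for each vertex of $\Gamma(R)$. Those with different $b$ have disjoint supports, and those with the same $b$ have different last nonzero positions. They are therefore linearly independent. $\square$

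Define
$$Z=(\bar X_0\cup\Gamma(R))\setminus R .$$

**Corollary 1.** *Under (3), every path in $\mathcal D$ from $\bar X_0$ to an output vertex meets $Z$, and $|Z|\le\rho$.*

*Proof:* Output vertices are not in $R$, so such a path has a first vertex outside $R$. That vertex lies in $\bar X_0$ or in $\Gamma(R)$, and hence in $Z$.

If $(A^{q+1}v)_b\ne0$, then $(A^qv)_a\ne0$ for some edge $(a,b)$. Hence $R\subseteq\bar X_0\cup\Gamma(R)$. This union is disjoint, so Proposition 2 gives
$$|Z|=n+|\Gamma(R)|-|R|\le n-\dim\mathcal N=\rho . \qquad\square$$

### C. Characterization of SFO

**Theorem 1 ([1, Theorem 2], with the rank formula of [8]).** *For every structured triple $(\bar A,\bar C,\bar F)$, we have $d_o=\operatorname{grank}O(\bar A,\bar C)$, and the following statements are equivalent:*

*i) The triple $(\bar A,\bar C,\bar F)$ is SFO.*

*ii) Every maximum independent walk family in $\mathcal G(\bar A,\bar C)$ reaches every $a\in X_F$.*

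*iii) Every maximum linking covers $a^0$ for every $a\in X_F$.*

*Proof:* As shown in Section IV-B, we may assume (3). Lemma 1, applied to a column basis of $O(A,C)$, gives a linking of size $\rho$. By Corollary 1, the paths of any linking meet $Z$ in distinct vertices. Hence
$$\rho\le d_o\le|Z|\le\rho .$$
So $d_o=\rho$, and every maximum linking covers all of $Z$.

Fix $a\in X$. If $v_a=0$ for all $v\in\mathcal N$, then $a^0\in\bar X_0\setminus R\subseteq Z$. Every maximum linking therefore covers $a^0$.

If instead $v_a\ne0$ for some $v\in\mathcal N$, then column $a$ of $O(A,C)$ is a linear combination of the other columns. Some column basis thus omits $a$. Lemma 1 turns it into a linking of size $\rho=d_o$ that does not cover $a^0$.

By Proposition 1, these two cases prove i) $\Leftrightarrow$ iii). Statements ii) and iii) agree by the identification in Section IV-A. $\square$

**Example 1.** Take the digraph of [1, Example 4], with edges
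$$x_5\to x_4\to x_3\to x_2\to x_1\to y_1,\qquad x_7\to x_6\to x_2 .$$
Here $\mathcal N$ is spanned by
$$v=A_{26}A_{67}e_4-A_{23}A_{34}e_7,\qquad Av=A_{34}A_{67}(A_{26}e_3-A_{23}e_6),$$
and $A^2v=0$. Consequently,
$$R=\{x_3^0,x_4^0,x_6^0,x_7^0,x_3^1,x_6^1\},\qquad \Gamma(R)=\{x_2^1,x_3^1,x_6^1,x_2^2\}.$$
The cut is $Z=\{x_1^0,x_2^0,x_5^0,x_2^1,x_2^2\}$. Thus $d_o=5$, and the triple is SFO exactly when $X_F\subseteq\{x_1,x_2,x_5\}$, in agreement with [1].

**Remark 1.** Proposition 2 also yields the sufficiency part of Lin's theorem [6]. Suppose that all states are output-reachable and that $|\Gamma(S)|\ge|S|$ in $\mathcal G(\bar A,\bar C)$ for every $S\subseteq X$. Summing over the time layers of $R$ gives $|\Gamma(R)|\ge|R|$. Hence $\mathcal N=0$, and the pair is structurally observable.

## V. CONCLUSIONS

We have proved the independent walk criterion of [1] for arbitrary structured triples, together with the rank formula on which its original proof depends. The Cauchy–Binet formula turns each column basis of the generic observability matrix into a linking. Differentiating time-shifted unobservable trajectories gives a cut of the same size. The vertices of this cut at time zero are exactly the states that can enter a structurally observable functional.

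## REFERENCES

[1] Y. Zhang, T. Fernando and M. Darouach, "Functional observability, structural functional observability and optimal sensor placement," arXiv:2307.08923, 2023.

[2] T. Fernando, H. Trinh and L. Jennings, "Functional observability and the design of minimum order linear functional observers," *IEEE Trans. Autom. Control*, vol. 55, 2010.

[3] L. Jennings, T. Fernando and H. Trinh, "Existence conditions for functional observability from an eigenspace perspective," *IEEE Trans. Autom. Control*, vol. 56, 2011.

[4] F. Rotella and I. Zambettakis, "A note on functional observability," *IEEE Trans. Autom. Control*, vol. 61, 2016.

[5] T. Fernando, "Unified eigenvalue–eigenspace criteria for functional properties of linear systems and a generalized separation principle," arXiv:2602.14909, 2026.

[6] C.-T. Lin, "Structural controllability," *IEEE Trans. Autom. Control*, vol. 19, pp. 201–208, 1974.

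[7] A. N. Montanari, C. Duan, L. A. Aguirre and A. E. Motter, "Functional observability and target state estimation in large-scale networks," *Proc. Natl. Acad. Sci. USA*, vol. 119, 2022.

[8] S. Poljak, "On the generic dimension of controllable subspaces," *IEEE Trans. Autom. Control*, vol. 35, 1990.

[9] S. Hosoe, "Determination of generic dimensions of controllable subspaces and its application," *IEEE Trans. Autom. Control*, vol. 25, 1980.

[10] K. Murota and S. Poljak, "Note on a graph-theoretic criterion for structural output controllability," *IEEE Trans. Autom. Control*, vol. 35, 1990.

[11] S. Poljak, "Maximum rank of powers of a matrix of a given pattern," *Proc. Amer. Math. Soc.*, vol. 106, pp. 1137–1144, 1989.

[12] G. Reißig, "On the maximum rank of Toeplitz block matrices of blocks of a given pattern," in *Proc. 16th Int. Symp. Math. Theory of Networks and Systems*, 2004; arXiv:1305.4277.

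[13] J. Edmonds, "Systems of distinct representatives and linear algebra," *J. Res. Nat. Bur. Standards*, vol. 71B, pp. 241–245, 1967.

[14] B. Lindström, "On the vector representations of induced matroids," *Bull. London Math. Soc.*, vol. 5, 1973.

[15] S. Lang, *Algebra*, rev. 3rd ed. New York: Springer, 2002.
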